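# Short Proofs of the Anomaly Tradeoff for Nearly Minimal Size Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen (1982) proved that a machine which infers programs for recursive functions in the limit, with finitely many anomalies allowed, can be replaced by one whose final programs are of minimal size up to a recursive function. He also proved that this fails under every fixed bound on the number of anomalies. We give a short, self-contained proof of each statement, for an arbitrary acceptable numbering. The first proof compares whole lists of conjectures, so that convergence follows from the fact that such lists only grow. The second uses a self-referential program which only appends zeros or a fixed block of ones. It cancels no programs, and all of its stages terminate. The only results used in these two proofs are the $s$-$m$-$n$ theorem and the recursion theorem.

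## 1. INTRODUCTION

A learner who revises a theory as data arrive would like to end with one that is short as well as accurate. How much accuracy must be given up for brevity? For mechanical learners the question can be posed in the model of Gold (1967).

DEFINITION 1.1. An *inductive inference machine* (IIM) is a total recursive map $M$ from finite sequences of natural numbers to programs. We write $M(f)=p$ if $M$ outputs $p$ on all sufficiently long initial segments of the function $f$.

$M$ *$EX^a$-identifies* $f$ if $M(f)$ exists and computes $f$ at all but at most $a$ arguments. Here $a$ is a natural number or the symbol $*$, which stands for "finitely many." The exceptional arguments are called *anomalies*. Blum and Blum (1975) introduced the case $a=*$, and Case and Smith (1978) the positive finite bounds. The criterion $MEX^a$ also demands that $M(f)$ be bounded by a fixed recursive function of the least program for $f$. Freivalds (1975) introduced it for $a=0$, and Kinber (1977) stated that the almost everywhere zero functions cannot be $MEX^0$-identified.

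Chen (1982) treated every $a$. His principal result (his Theorems 4.1 and 4.3) has two parts:

1. With finitely many anomalies, the size restriction costs nothing: $MEX^*=EX^*$.
2. For every finite $n$, the almost everywhere zero functions cannot be $MEX^n$-identified, although they can be $EX^0$-identified.

We prove the first part in Section 3. We prove the second in Section 4, together with Chen's refinements to characteristic functions of finite sets and to limiting recursive size bounds. Section 5 covers machines that output only total programs. None of Chen's auxiliary results is used, and his characterization theorem and mind change results are not treated here.

Later work on the size of inferred programs includes the survey of Freivalds (1990), Case, Jain, and Sharma (1990), Jain and Sharma (1994), and Ambainis, Case, Jain, and Suraj (2004). We have not examined the full texts of these papers. Chen's proofs are the simplest earlier ones known to us, and after each of our two proofs we say what is taken from his and what is eliminated.

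## 2. PRELIMINARIES

$N$ is the set of natural numbers, and "almost all" means "all but finitely many." We fix an acceptable numbering $\varphi$ of the partial recursive functions, together with a way of counting computation steps. For recursive $f$, $\min(f)$ is the least $i$ with $\varphi_i=f$. We write $\psi=^a f$ if $\psi$ is undefined or differs from $f$ at no more than $a$ arguments (finitely many, if $a=*$). $EX^a$ consists of the classes of recursive functions all of whose members are $EX^a$-identified by a single IIM.

We use two standard facts (Rogers, 1967). Let $\psi$ be a partial recursive function of two variables.

- *The $s$-$m$-$n$ theorem.* There is a recursive $z$ such that $\varphi_{z(i)}(x)=\psi(i,x)$ for all $i,x$.
- *The recursion theorem.* There is an $e$ such that $\varphi_e(x)=\psi(e,x)$ for all $x$.

The letters $\sigma,\tau$ denote finite sequences, viewed as functions on initial segments of $N$. The length of $\sigma$ is $|\sigma|$, and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. The first $x$ values of $f$ form the sequence $f[x]$, and likewise for $\sigma[x]$. Juxtaposition is concatenation, so $\sigma0^t$ is $\sigma$ followed by $t$ zeros and $\sigma0^\infty$ is a total function.

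Let $\sigma_{i,x}$ be the longest sequence $(\varphi_i(0),\ldots,\varphi_i(y-1))$, with $y\le x$, each of whose terms is computed within $x$ steps. It can be found effectively from $i$ and $x$, and $\sigma_{i,x}\subseteq\sigma_{i,x+1}$. If $\varphi_i$ is total, then $\bigcup_x\sigma_{i,x}=\varphi_i$.

## 3. INFERRING SMALL PROGRAMS WITH FINITELY MANY ANOMALIES

DEFINITION 3.1 (Freivalds, 1975; Chen, 1982). A class $\mathscr S$ of recursive functions belongs to $MEX^a$ iff there are an IIM $M$ and a recursive $h$ such that, for each $f\in\mathscr S$, $M$ $EX^a$-identifies $f$ and $M(f)\le h(\min(f))$.

A machine can abandon a conjecture and return to it later. The list of all its conjectures cannot return to an earlier value, and our proof rests on this.

DEFINITION 3.2. The *record* $L(\sigma)$ of an IIM $M$ on $\sigma$ is the list $M(\sigma[0]),M(\sigma[1]),\ldots,M(\sigma)$, with each run of equal consecutive entries written only once.

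Thus $L(\sigma)$ ends with $M(\sigma)$, and $\sigma\subseteq\tau$ implies $L(\sigma)\subseteq L(\tau)$.

THEOREM 3.1 (Chen, 1982, Theorem 4.1). $MEX^*=EX^*$.

*Proof.* Only $EX^*\subseteq MEX^*$ needs an argument. Given an IIM $M$, use the $s$-$m$-$n$ theorem to obtain a recursive $z$ with

$$\varphi_{z(i)}(x)=\varphi_{M(\sigma_{i,x})}(x), \tag{3.1}$$

and let $h(m)=\max\{z(i)\mid i\le m\}$. On a sequence $\tau$ of length $x$, let $M'$ output $z(i)$ for the least $i\le x$ such that

$$L(\sigma_{i,x})=L(\tau),$$

or $z(0)$ if there is no such $i$.

Suppose $M$ $EX^*$-identifies the recursive function $f$. Then $L(f[x])$ equals one fixed list $\ell$, ending with $M(f)$, for almost all $x$. For each $i$, the list $L(\sigma_{i,x})$ only grows with $x$. Hence it either equals $\ell$ for almost all $x$ or differs from $\ell$ for almost all $x$. The first alternative holds for $i=\min(f)$. Let $j$ be the least index for which it holds. Then

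$$M'(f)=z(j)\le h(\min(f)).$$

For almost all $x$, the program $M(\sigma_{j,x})$ is the last entry of $\ell$, namely $M(f)$. So (3.1) gives $\varphi_{z(j)}(x)=\varphi_{M(f)}(x)=f(x)$ for almost all $x$. ∎

*Remark.* The programs (3.1), and the plan of searching for the least suitable $i$, are Chen's. His search applies two tests: the simulation on $\varphi_i$ must give the same current conjecture as the real run, and the computed part of $\varphi_i$ must agree with the data. His convergence argument then treats separately the smaller programs that contradict $f$ and those that compute proper subfunctions of $f$. Comparing records removes the consistency test and this case analysis, since it no longer matters how a smaller program is related to $f$. Chen also constructs a second acceptable numbering and appeals to his invariance theorem. That step is avoided here by a routine use of the $s$-$m$-$n$ theorem.

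## 4. INFERRING SMALL PROGRAMS WITH BOUNDED ANOMALIES

Let $ZERO^*$ be the class of total functions that are zero at almost all arguments. Let $FIN$ be its $\{0,1\}$-valued part, the characteristic functions of finite sets.

The program below appends zeros when this leads the machine to a large conjecture. It appends ones when a small program predicts zeros. A machine that identifies $FIN$ always makes one of these moves available.

THEOREM 4.1 (Chen, 1982, Theorem 4.3 and Remark (i)). *For every $n\in N$, $FIN\notin MEX^n$. Hence $ZERO^*\notin MEX^n$.*

*Proof.* Suppose $M$ and $h$ witness $FIN\in MEX^n$. Say that a program $p$ *fits* $\tau$ if $\varphi_p(x)$ converges to $\tau(x)$ for all but at most $n$ of the arguments $x<|\tau|$. This relation is recursively enumerable.

By the recursion theorem there is a program $e$ which computes $b=\max\{h(i)\mid i\le e\}$ and then builds $\varphi_e=\bigcup_s\tau_s$ as follows, starting from the empty sequence $\tau_0$.

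*Stage $s$.* Run the following two searches in parallel, and act on the first that succeeds.

- (a) Find $t\ge1$ with $M(\tau_s0^t)>b$. Then set $\tau_{s+1}=\tau_s0^t$.
- (b) Find $p\le b$ that fits $\tau_s0^{2n+1}$. Then set $\tau_{s+1}=\tau_s1^{2n+1}$.

Every stage terminates. Indeed, $\tau_s0^\infty\in FIN$, so $p=M(\tau_s0^\infty)$ exists and fits every initial segment of $\tau_s0^\infty$. If $p>b$, search (a) has a solution, and if $p\le b$, search (b) has one. Thus $f=\varphi_e$ is total.

A program used in (b) at stage $s$ outputs $0$ on at least $n+1$ of the arguments just given the value $1$. It therefore fits no extension of $\tau_{s+1}$ and is never used again. So all but at most $b+1$ stages act on (a). It follows that $f\in FIN$ and that $M(\tau_s)>b$ for almost all $s$. Hence $M(f)>b\ge h(\min(f))$, a contradiction. ∎

*Remarks.* (i) Using the recursion theorem to defeat a recursive size bound goes back to Blum (1967). From Chen we take the plan of writing zeros while the conjecture is large and acting at most once against each small program. His construction keeps a list of cancelled programs, searches for mind changes, and diagonalizes wherever the current conjecture happens to converge. A stage may run forever, so his verification needs one counterexample when the constructed function is finite and another when it is not.

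Here the search for a mind change is replaced by search (a), and the two searches can never both fail. This removes the finite case. The block of length $2n+1$, which is the usual repetition code, replaces the diagonal values. Cancellation is unnecessary because a program that has been used no longer fits.

(ii) As Chen observed, the theorem remains true when $h$ is only limiting recursive, that is, $h(i)=\lim_s g(i,s)$ for a recursive $g$. To obtain this from our proof, use the bound $b_s=\max\{g(i,s)\mid i\le e\}$ at stage $s$. The termination argument applies to any bound. The numbers $b_s$ are eventually equal to $b=\max\{h(i)\mid i\le e\}$, so only finitely many programs are ever eligible in (b), and each is used at most once. Again $f\in FIN$, and $M(\tau_{s+1})>b_s=b\ge h(\min(f))$ for almost all $s$.

The two theorems give the whole tradeoff.

COROLLARY 4.2 (Chen, 1982). *For $a\in N\cup\{*\}$, the following are equivalent:* (1) $a=*$; (2) $MEX^a=EX^a$; (3) $EX^0\subseteq MEX^a$.

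*Proof.* Theorem 3.1 gives (1) ⇒ (2), and (2) ⇒ (3) holds because $EX^0\subseteq EX^a$. For (3) ⇒ (1), let $M_0$ delete the trailing zeros of its input, obtaining $\sigma$, and output a program for $\sigma0^\infty$ computed from $\sigma$ alone. Then $M_0$ witnesses $ZERO^*\in EX^0$, while Theorem 4.1 excludes $ZERO^*$ from $MEX^a$ for every finite $a$. ∎

## 5. POPPERIAN MACHINES

An IIM is *Popperian* if every program it outputs computes a total function (Case, Jain, and Ngo Manguelle, 1994). The classes $PEX^a$ and $PMEX^a$ are defined like $EX^a$ and $MEX^a$, with only such machines admitted. The same constructions give the tradeoff in this setting.

COROLLARY 5.1 (Chen, 1982, Section 5). *$PMEX^*=PEX^*$, and $ZERO^*\in PEX^0-PMEX^n$ for every $n\in N$.*

*Proof.* If $M$ is Popperian, then (3.1) makes every $\varphi_{z(i)}$ total, so the machine $M'$ of Theorem 3.1 is Popperian. This proves the equality. The second assertion follows from Theorem 4.1, since $M_0$ is Popperian and $PMEX^n\subseteq MEX^n$. ∎

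## REFERENCES

AMBAINIS, A., CASE, J., JAIN, S., AND SURAJ, M. (2004), Parsimony hierarchies for inductive inference, *J. Symbolic Logic* **69**, 287–327.

BLUM, L. AND BLUM, M. (1975), Toward a mathematical theory of inductive inference, *Inform. Contr.* **28**, 125–155.

BLUM, M. (1967), On the size of machines, *Inform. Contr.* **11**, 257–265.

CASE, J., JAIN, S., AND NGO MANGUELLE, S. (1994), Refinements of inductive inference by Popperian and reliable machines, *Kybernetika* **30**, 23–52.

CASE, J., JAIN, S., AND SHARMA, A. (1990), Anomalous learning helps succinctness (extended abstract), *in* "Algorithmic Learning Theory (ALT 1990)," pp. 282–288.

CASE, J. AND SMITH, C. (1978), Anomaly hierarchies of mechanized inductive inference, *in* "Proceedings, 10th Symposium on the Theory of Computing," pp. 314–319.

CHEN, K.-J. (1982), Tradeoffs in the inductive inference of nearly minimal size programs, *Inform. Contr.* **52**, 68–86.

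FREIVALDS, R. (1975), Minimal Gödel numbers and their identification in the limit, *in* Lecture Notes in Computer Science No. 32, pp. 219–225, Springer-Verlag, Berlin.

FREIVALDS, R. (1990), Inductive inference of minimal programs, *in* "Proceedings, Computational Learning Theory (COLT 1990)."

GOLD, E. M. (1967), Language identification in the limit, *Inform. Contr.* **10**, 447–474.

JAIN, S. AND SHARMA, A. (1994), Program size restrictions in computational learning, *Theoret. Comput. Sci.* **127**, 351–386.

KINBER, E. B. (1977), On a theory of inductive inference, *in* Lecture Notes in Computer Science No. 56, pp. 435–440, Springer-Verlag, Berlin.

ROGERS, H., JR. (1967), "Theory of Recursive Functions and Effective Computability," McGraw–Hill, New York.
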